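\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\lo}{\langle\omega\rangle}
\newcommand{\hf}{\hfill$\Box$\medskip}

\title{Superpolynomial Convergence of Linear Programming Approximations of Discounted Optimal Control Problems in Discrete Time for Almost Every H\"older Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deterministic discounted optimal control problem in discrete time with a given initial state can be approximated by linear programs involving finitely many test functions. We study this approximation for one problem independent sequence of test functions: sines and cosines with $N$ random frequencies. Let the dynamics and the constraints be Lipschitz, and let $\beta\in(0,1]$ satisfy $\alpha L^\beta<1$, where $\alpha$ is the discount factor and $L$ is the Lipschitz constant in the state $y\in\R^m$. For almost every $\beta$-H\"older cost (in the sense of prevalence), the error is at most $\exp(-cN^{\beta/(4m+9\beta)})$ for large $N$. Yet, if the state set has interior, almost no value function can be uniformly approximated by given $N$-dimensional spaces faster than $N^{-\beta/m}$, up to logarithms. We construct controls converging at the rate of the linear programs, and a grid refinement algorithm that, for almost every cost, reaches accuracy $\eps$ with polylogarithmically many evaluations of the data. For every cost, we find, up to logarithmic factors, the number of test functions needed to serve a ball of equivalent costs, and we show that our sequence attains it. For smooth problems with a fixed control set, $\alpha L^2<1$ and a quadratic growth condition, the error is at most $\exp(-cN^{1/7})$ for large $N$ in every dimension.
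\end{abstract}

\section{Introduction and Preliminaries}

A deterministic infinite horizon discounted optimal control problem in discrete time is equivalent to a linear programming (LP) problem over occupational measures \cite{GPS1}. Gaitsgory, Parkinson and Shvartsman \cite{GPS} studied the $N$-approximating problems, in which only finitely many test functions are retained. They proved that the optimal values converge and, under uniqueness and regularity assumptions, that the resulting controls converge too. They also suggested \cite[Remark in Section 5]{GPS} that the method may be cheaper than approximating the value function, because the initial state is fixed and the LP solution concentrates near one trajectory. This was left for further research. In the present paper we prove a precise form of this suggestion. With suitable test functions, and for almost every cost in a H\"older class determined by the dynamics, the LP error decays faster than any power of $N$, while the error of approximating the value function does not.

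The LP approach has a large literature (see, e.g., \cite{GQ}, \cite{GRT}, \cite{LHPT}, \cite{Vinter}). The error estimates known to us rest on a global approximation of the value function (see \cite{FVR}, \cite{KHJ}, \cite{MSKL}, \cite{STL}), and for nonsmooth value functions they are at best algebraic in $N$. Random Fourier test functions were used in \cite{PNSL}, where the rate $N^{-1/2}$ was obtained for value functions having a suitable integral representation. In the worst case, fixing the initial state does not remove the curse of dimensionality \cite{Bel}. Grids adapted to optimal trajectories were analysed, under regularity assumptions, in \cite{AGL}. In contrast, the test functions used below are chosen before the problem is known. Our main theorem assumes no smoothness, convexity, controllability or turnpike property.

Consider the control system
\begin{equation}\label{sys}
y(t+1)=f(y(t),u(t)),\qquad u(t)\in A(y(t)),\qquad t=0,1,\dots,\qquad y(0)=y_0\in Y.
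\end{equation}
Here $Y\subset[0,1]^m$ is compact, the sets $A(y)\subset[0,1]^k$ are nonempty, the graph $G:=\{(y,u)\,|\,y\in Y,\ u\in A(y)\}$ is compact, and $f:G\to Y$. Thus, state constraints are included in $A(\cdot)$. A solution $\pi=(y(\cdot),u(\cdot))$ of \eqref{sys} is called an admissible process. Given $\alpha\in(0,1)$, we deal with the problem
\begin{equation}\label{oc}
V(y_0):=\min_\pi J(\pi),\qquad J(\pi):=\sum_{t=0}^\infty\alpha^tg(y(t),u(t)).
\end{equation}
The following is assumed throughout.

\medskip
ASSUMPTION I: {\em The map $f$ is Lipschitz. There are $L,L'\ge0$ such that for all $(y,u)\in G$ and $y'\in Y$ some $u'\in A(y')$ satisfies
\begin{equation}\label{track}
|u-u'|\le L'|y-y'|,\qquad |f(y,u)-f(y',u')|\le L|y-y'|.
\end{equation}
The cost $g$ belongs to the H\"older space $C^\beta(G)$, where $\beta\in(0,1]$ is fixed and $\alpha L^\beta<1$.}
\medskip

For $\beta=1$, $C^\beta$ denotes the space of Lipschitz functions. Property \eqref{track} holds whenever $f$ and $A(\cdot)$ are Lipschitz. For any $\alpha$ and $L$, the inequality $\alpha L^\beta<1$ holds if $\beta$ is small enough.

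With a probability measure $\gamma\in\cP(G)$ we associate the signed measure $\nu_\gamma$ on $Y$ defined by
\[
\int_Y\psi\,d\nu_\gamma:=\int_G\big[\psi(y)-\alpha\psi(f(y,u))\big]\gamma(dy,du)-(1-\alpha)\psi(y_0).
\]
Note that $\nu_\gamma(Y)=0$. For a finite dimensional space $D\subset C(Y)$, the approximating LP problem and its dual max-min problem are
\begin{align}
g_D^*&:=\min\Big\{\int g\,d\gamma\ \Big|\ \gamma\in\cP(G),\ \int\psi\,d\nu_\gamma=0\ \ \forall\psi\in D\Big\},\label{primal}\\
\mu_D^*&:=\sup_{\psi\in D}\min_{(y,u)\in G}\{g(y,u)+\alpha\psi(f(y,u))-\psi(y)+(1-\alpha)\psi(y_0)\}.\label{dual}
\end{align}
Put $g^*:=(1-\alpha)V(y_0)$. The {\em error} of the approximation is $\kappa(D):=g^*-g_D^*$.

Our test functions are as follows. Let $\lo:=2+|\omega|$, and let $\mathsf P$ be the probability measure on $\R^m$ with density proportional to $\lo^{-m}(\ln\lo)^{-2}$. Let $\omega_1,\omega_2,\dots$ be independent samples from $\mathsf P$, and set
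\begin{equation}\label{DN}
D_N:={\rm span}\{\cos(\omega_i\cdot y),\ \sin(\omega_i\cdot y)\ |\ i=1,\dots,N\},\qquad\kappa_N:=\kappa(D_N).
\end{equation}
All results below hold for every sequence $\{\omega_i\}$ outside one null set, which depends only on $m$ and $\beta$.

The paper is organized as follows. In Section \ref{S2}, we show that the spaces $D_N$ can replace all locally refined dyadic grids at once. In Section \ref{S3}, we bound the number of test functions that a problem requires from above and, for a ball of equivalent costs, from below (Theorem \ref{T3}). Section \ref{S4} contains the main result, the superpolynomial convergence for almost every cost (Theorem \ref{T4}). Section \ref{S5} treats smooth problems with quadratic growth (Theorem \ref{T5}). In Section \ref{S6}, we construct near optimal controls and a finite algorithm (Theorems \ref{T6} and \ref{T7}).

We conclude this section with notation and preliminary facts. The letters $C$ and $c$ denote positive constants that may change from line to line. They may depend on the problem and on $\{\omega_i\}$, but not on $N$ or on the accuracy parameter $\eps\in(0,1/8]$.

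\begin{Proposition}\label{P1}
{\rm(i)} If $\gamma=(1-\alpha)\sum_t\alpha^t\delta_{(y(t),u(t))}$ is the occupational measure of an admissible process $\pi$, then $\nu_\gamma=0$ and $\int g\,d\gamma=(1-\alpha)J(\pi)$.

{\rm(ii)} $\mu_D^*=g_D^*\le g^*$.

{\rm(iii)} Problem \eqref{primal} has an optimal solution with at most $\dim D+1$ atoms.
\end{Proposition}

{\bf Proof.} Statement (i) follows by telescoping. Statements (ii) and (iii) are proved in \cite[Section 4]{GPS}, by arguments that use only the continuity of the test functions. \hf

Let $[\,\cdot\,]_\beta$ be the H\"older seminorm and let $M_0:=[g]_\beta(1+L')^\beta/(1-\alpha L^\beta)$. If $[\psi]_\beta\le M_0$ and $u'$ is as in \eqref{track}, then
\begin{equation}\label{hold}
|g(y',u')+\alpha\psi(f(y',u'))-g(y,u)-\alpha\psi(f(y,u))|\le M_0|y-y'|^\beta .
\end{equation}
Hence the Bellman operator preserves the bound $[\psi]_\beta\le M_0$, and so $[V]_\beta\le M_0$. The function
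\[
s(y,u):=g(y,u)+\alpha V(f(y,u))-V(y)
\]
is nonnegative and vanishes along optimal processes. It satisfies
\begin{equation}\label{slack}
J(\pi)-V(y_0)=\sum_t\alpha^ts(y(t),u(t)),\qquad s(y',u')\le s(y,u)+2M_0|y-y'|^\beta .
\end{equation}
For a signed measure $\nu$ on $Y$ with $\nu(Y)=0$, put $\|\nu\|_\beta^*:=\sup\{\int\psi\,d\nu\,|\,[\psi]_\beta\le1\}$.

A {\em dyadic cube of level} $j\ge0$ is a cube $Q=2^{-j}(i+[0,1]^d)\subset[0,1]^d$ with $i\in\mathbb Z^d$. Its side is denoted by $\ell(Q)$. Let $Z\subset[0,1]^d$, $e:Z\to(0,\infty]$ and $\sigma>0$. Define
\begin{align*}
\cN_\sigma(e)&:=\#\{Q\ \text{dyadic}\ |\ e(z)\le\ell(Q)^\sigma\text{ for some }z\in Q\cap Z\},\\
e^\flat(z)&:=\inf_{x\in Z}\{e(x)+|z-x|^\sigma\}.
\end{align*}
Thus, $\cN_\sigma(e)$ measures the size of a grid with local mesh width $e^{1/\sigma}$. We will use $\sigma=\beta$, except in Section \ref{S5}, where $\sigma=2$.

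\begin{Lemma}\label{count}
For $\theta\in(0,1]$,
\[
\cN_\sigma(\theta e)\le\cN_\sigma(\theta e^\flat)\le C\theta^{-d/\sigma}(1+\cN_\sigma(e)),
\]
where $C$ depends only on $d$ and $\sigma$.
\end{Lemma}

{\bf Proof.} The first inequality holds because $e^\flat\le e$. Let $i$ be the least integer with $2^{i\sigma}\ge2/\theta$. If a cube $Q$ of side $\ell$ is counted in $\cN_\sigma(\theta e^\flat)$, then some $x\in Z$ within distance $2^i\ell$ of $Q$ satisfies $e(x)\le(2^i\ell)^\sigma$. If $2^i\ell\le1$, then a dyadic cube of side $2^i\ell$ containing $x$ is counted in $\cN_\sigma(e)$, and it arises from at most $C2^{id}$ cubes $Q$. The number of cubes with $2^i\ell>1$ is also at most $C2^{id}$. \hf

\section{Test Functions with Random Frequencies}\label{S2}

Let $\{w_\lambda\}$ be a tensor product Daubechies wavelet basis of class $C^{m+3}$ on $\R^m$. Denote the level of $\lambda$ by $|\lambda|\ge0$, the scaling functions being included in level $0$. We normalize the basis so that $w_\lambda(y)=w(2^{|\lambda|}y-i)$, where $i\in\mathbb Z^m$ and $w$ is one of finitely many compactly supported generators of unit $L^2$ norm. Only indices with ${\rm supp}\,w_\lambda\cap[0,1]^m\ne\emptyset$ are retained. We use the following standard facts \cite[Chapters 2 and 3]{Meyer}.

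(W1) If $|\lambda|\ge1$, then $w_\lambda$ is orthogonal to affine functions.

(W2) If $\psi$ is continuous on $\R^m$ and $c_\lambda(\psi):=2^{m|\lambda|}\int\psi w_\lambda\,dy$, then $\sum_{|\lambda|\le j}c_\lambda(\psi)w_\lambda\to\psi$ uniformly on $[0,1]^m$ as $j\to\infty$.

(W3) If $0<t<m+3$ and $F=\sum c_\lambda w_\lambda$ is a finite sum, then $\sum2^{-(2t+m)|\lambda|}c_\lambda^2\le C\int|\hat F(\omega)|^2\lo^{-2t}d\omega$.

Here $\hat F(\omega):=\int e^{{\rm i}\omega\cdot y}F(y)\,dy$, and the same notation is used for measures. Set
\[
R_N(\nu):=\max_{i\le N}\ \langle\omega_i\rangle^{-\sigma}\max\{|{\rm Re}\,\hat\nu(\omega_i)|,\ |{\rm Im}\,\hat\nu(\omega_i)|\}.
\]
A measure $\gamma$ is feasible in \eqref{primal} with $D=D_N$ exactly when $R_N(\nu_\gamma)=0$.

\begin{Proposition}\label{P2}
Let $\sigma\in(0,2]$. For almost every sequence $\{\omega_i\}$ there is $C$, depending only on this sequence, $m$ and $\sigma$, with the following property. Let $\delta\in(0,1/8]$, let $\zeta:Y\to[\delta,\infty)$ be continuous, and let $N\ge C(1+\cN_\sigma(\zeta))|\ln\delta|^5$. Then every finite signed measure $\nu$ on $Y$ satisfies
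\begin{equation}\label{key}
\sum_\lambda2^{-\sigma|\lambda|}\Big|\int w_\lambda\,d\nu\Big|\le C\Big(\int\zeta\,d|\nu|+\sqrt N\,R_N(\nu)\Big).
\end{equation}
If $\sigma=\beta$ and $\nu(Y)=0$, the same bound holds for $\|\nu\|_\beta^*$.
\end{Proposition}

The proof uses methods of compressed sensing. It is based on the following lemma, a one-sided version of the estimates obtained by Maurey's empirical method in \cite{RV} and \cite{BDJR}. For recovery of wavelet coefficients from Fourier samples see \cite{ABK}, and for sparse recovery in transport distance see \cite{IP}.

\begin{Lemma}\label{maurey}
Let $a_1,\dots,a_K:\R^m\to[-1,1]$ be measurable and let $N\ge5$. With probability at least $1-N^{-3}$, every function $X=\sum_lx_la_l$, $x\in\R^K$, satisfies
\[
\|X\|_{L^2(\mathsf P)}\le C\sqrt{\frac{\ln(2K)}N}\,\ln N\,\|x\|_1+C\max_{i\le N}|X(\omega_i)|,
\]
where $C$ is an absolute constant.
\end{Lemma}

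{\bf Proof.} For $\tau\in\{1/2,1/4,\dots\}$, put $k_\tau:=\lceil64\tau^{-2}\ln N\rceil$ and $q_\tau:=2k_\tau\ln(2K)/N$. Let $\mathcal Z_\tau$ be the set of averages of $k_\tau$ functions taken from $\{\pm a_l\}$, with repetitions allowed. Consider the following event: for each $\tau$ and each $Z\in\mathcal Z_\tau$ with $\mathsf P(|Z|>\tau/2)\ge q_\tau$, there is $i\le N$ with $|Z(\omega_i)|>\tau/2$. This event fails with probability at most
\[
\sum_\tau(2K)^{k_\tau}e^{-Nq_\tau}=\sum_\tau(2K)^{-k_\tau}\le N^{-3}.
\]

Fix a sample for which the event occurs. Let $\|x\|_1=1$, and put $\tau_0:=\max\{1/N,\ 4\max_{i\le N}|X(\omega_i)|\}$. For $\tau>\tau_0$, let $Z$ be the average of $k_\tau$ independent functions, each equal to ${\rm sign}(x_l)a_l$ with probability $|x_l|$. By Hoeffding's inequality, any given $\omega$ belongs to $B:=\{|Z-X|>\tau/4\}$ with probability at most $2N^{-2}$. So the expectation of $\#\{i\le N\,|\,\omega_i\in B\}+N\mathsf P(B)$ is at most $4/N<1$.

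Choose $Z$ for which this quantity is less than $1$. Then $|Z(\omega_i)|\le\tau/2$ for all $i\le N$, whence $\mathsf P(|Z|>\tau/2)<q_\tau$. Therefore $\mathsf P(|X|>\tau)\le q_\tau+1/N\le2q_\tau$. Since $|X|\le1$ and there are at most $\log_2N$ values $\tau>\tau_0$,
\[
\int X^2d\mathsf P\le4\tau_0^2+\sum_{\tau>\tau_0}4\tau^2\,\mathsf P(|X|>\tau)\le4\tau_0^2+C\frac{\ln(2K)\ln^2N}N .
\]
This proves the lemma. \hf

{\bf Proof of Proposition \ref{P2}.} Put $a_\lambda(\omega):=\lo^{-\sigma}2^{(\sigma+m)|\lambda|}\hat w_\lambda(\omega)$. For $|\lambda|\ge1$, (W1) gives $2^{m|\lambda|}|\hat w_\lambda(\omega)|\le C\min\{1,|2^{-|\lambda|}\omega|^2\}$. Hence $|a_\lambda|\le C$ for all $\lambda$. There are at most $C2^{mj}$ indices with $|\lambda|\le j$. Apply Lemma \ref{maurey} to the real and imaginary parts, and then use the Borel--Cantelli lemma. Almost surely there is $N_0$ such that, for all $N\ge N_0$, all $1\le j\le N$ and all $X=\sum_{|\lambda|\le j}x_\lambda a_\lambda$ with real $x_\lambda$,
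\begin{equation}\label{kashin}
\|X\|_{L^2(\mathsf P)}\le C\sqrt{j/N}\,\ln N\,\|x\|_1+C\max_{i\le N}|X(\omega_i)|.
\end{equation}

Let $n:=1+\cN_\sigma(\zeta)$, so that $n\le C\delta^{-m/\sigma}$. The right-hand side of \eqref{key} increases with $N$. It therefore suffices to consider $N=\lceil C_1n|\ln\delta|^5\rceil$ with a large constant $C_1$. Let $j$ be the least integer with $2^{-\sigma j}\le\delta/N$. Then $j+\ln N\le C|\ln\delta|\ln C_1$. By taking $C_1$ large, we ensure that $N\ge\max\{N_0,j\}$ and that $nj^3\ln^2N/N$ is as small as needed.

Put $x_\lambda:=2^{-\sigma|\lambda|}\int w_\lambda\,d\nu$ and $\eta:=2^{-\sigma j}|\nu|(Y)$. The supports of the wavelets of one level have bounded overlap. Hence $\|x\|_1<\infty$ and $\sum_{|\lambda|>j}|x_\lambda|\le C\eta$. Expanding $e^{{\rm i}\omega\cdot y}$ by (W2), we get $\lo^{-\sigma}\hat\nu(\omega)=\sum_\lambda x_\lambda a_\lambda(\omega)$. So the function $X:=\sum_{|\lambda|\le j}x_\lambda a_\lambda$ satisfies
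\begin{equation}\label{samples}
\max_{i\le N}|X(\omega_i)|\le C(R_N(\nu)+\eta).
\end{equation}
Next, $\lo^\sigma X=\hat F$, where $F:=\sum_{|\lambda|\le j}2^{(\sigma+m)|\lambda|}x_\lambda w_\lambda$ and $\|F\|_{L^1}\le Cj|\nu|(Y)$. Apply (W3) with $t=\sigma+m/2$. For $|\omega|\le2^j$, the weight $\lo^{-m}$ is at most $Cj^2$ times the density of $\mathsf P$. For $|\omega|>2^j$, use $|X|\le\lo^{-\sigma}\|F\|_{L^1}$. This gives
\begin{equation}\label{riesz}
\sum_{|\lambda|\le j}x_\lambda^2\le C\int|X|^2\lo^{-m}d\omega\le Cj^2\big(\|X\|^2_{L^2(\mathsf P)}+\eta^2\big).
\end{equation}

Let $S$ be the set of $\lambda$ such that $\zeta(y)\le2^{-\sigma|\lambda|}$ for some $y\in Y\cap{\rm supp}\,w_\lambda$. It has at most $Cn$ elements, all of level at most $j$. By the Cauchy--Schwarz inequality and \eqref{kashin}--\eqref{riesz},
\[
\sum_{\lambda\in S}|x_\lambda|\le C\sqrt n\,j\big(\sqrt{j/N}\,\ln N\,\|x\|_1+R_N(\nu)+\eta\big)\le\tfrac12\|x\|_1+\sqrt N(R_N(\nu)+\eta).
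\]
On the other hand,
\[
\sum_{\lambda\notin S}|x_\lambda|\le C\int\sum_{l:\,2^{-\sigma l}<\zeta(y)}2^{-\sigma l}\,d|\nu|(y)\le C\int\zeta\,d|\nu| .
\]
Since $\sqrt N\eta\le\delta|\nu|(Y)\le\int\zeta\,d|\nu|$, adding these two estimates proves \eqref{key}.

Finally, let $\nu(Y)=0$ and $[\psi]_\beta\le1$. Subtract a constant so that $\psi$ vanishes at some point of $Y$, and extend $\psi$ to $\R^m$ with the same seminorm. By (W1), $|c_\lambda(\psi)|\le C2^{-\beta|\lambda|}$. The last assertion now follows from (W2). \hf

From now on, $\{\omega_i\}$ is any fixed sequence for which the conclusion of Proposition \ref{P2} holds with $\sigma=\beta$ and with $\sigma=2$.

\section{The Number of Test Functions in the $N$-Approximating Problem}\label{S3}

Define the {\em excess} of a state $y\in Y$ by
\[
e_\eps(y):=\inf\big\{\alpha^{-t}\big(\eps+J(\pi)-V(y_0)\big)\ \big|\ \pi\text{ is admissible},\ t\ge0,\ y(t)=y\big\},
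\]
with $\inf\emptyset=\infty$. The excess is small at the states that a near optimal process can visit early. Define $\tilde e_\eps(y,u)$ on $G$ in the same way, with the condition $(y(t),u(t))=(y,u)$. Put
\[
n(\eps):=\cN_\beta(e_\eps),\qquad\tilde n(\eps):=\cN_\beta(\tilde e_\eps).
\]
These are analogues of the near-optimality counts used in global optimization \cite{Munos}. We have $e_\eps\ge\eps=e_\eps(y_0)$, and so $1\le n(\eps)\le C\eps^{-m/\beta}$. Also,
\begin{equation}\label{excess}
\alpha e_\eps(f(y,u))\le\tilde e_\eps(y,u)\le e_\eps(y)+s(y,u).
\end{equation}
The first inequality is immediate. For the second, follow a process until its visit to $y$, apply $u$, continue optimally, and use \eqref{slack}.

We call the costs
\begin{equation}\label{equiv}
g_\phi(y,u):=g(y,u)+\phi(y)-\alpha\phi(f(y,u)),\qquad[\phi]_\beta\le1,
\end{equation}
{\em equivalent} to $g$. The value function of $g_\phi$ is $V+\phi$. The optimal processes and the functions $s$ and $e_\eps$ do not depend on $\phi$. The next theorem shows that, up to logarithms, no space serves this family better than $D_N$, even if it is designed with full knowledge of $f$, $g$ and $y_0$.

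\begin{Theorem}\label{T3}
There is $C$ such that the following statements hold for all $\eps\in(0,1/8]$.

{\rm(i)} We have $\kappa_N\le\eps$ for all the costs \eqref{equiv} whenever
\begin{equation}\label{Ncond}
N\ge C\,n(\eps)\,|\ln\eps|^{m/\beta+5}.
\end{equation}

{\rm(ii)} If $D\subset C(Y)$ is a finite dimensional space and $\kappa(D)\le\eps$ for all the costs \eqref{equiv}, then
\[
\dim D\ge\frac{n(\eps)}{C|\ln\eps|}-2 .
\]
\end{Theorem}

The proof is given at the end of this section. Its idea is to replace $V$ by a strict subsolution $V-\zeta$ of the Bellman equation, whose slack absorbs the error in \eqref{key}.

\begin{Lemma}\label{cert}
Let $\zeta:Y\to[0,\infty)$ be continuous, let $\xi\in(0,1]$, and assume that
\begin{equation}\label{lyap}
\alpha\zeta(f(y,u))\le(1-\xi)\big(\zeta(y)+s(y,u)\big)\qquad\forall(y,u)\in G.
\end{equation}
Let $\gamma\in\cP(G)$, $\nu:=\nu_\gamma$ and $I:=\int(\zeta(y)+s(y,u))\,d\gamma$. Then $\int\zeta\,d|\nu|\le2I+\zeta(y_0)$. If, in addition,
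\begin{equation}\label{small}
\Big|\int(V-\zeta)\,d\nu\Big|\le\frac\xi4\int\zeta\,d|\nu|+\rho,
\end{equation}
then
\[
\frac\xi2I\le\int g\,d\gamma-g^*+2\zeta(y_0)+\rho .
\]
\end{Lemma}

{\bf Proof.} By the definition of $\nu$, $\int\zeta\,d|\nu|\le\int(\zeta+\alpha\zeta\circ f)\,d\gamma+\zeta(y_0)$. The first assertion follows from this and \eqref{lyap}. Next,
\begin{align*}
\int g\,d\gamma-g^*&=\int s\,d\gamma+\int V\,d\nu\\
&=\int(s+\zeta-\alpha\zeta\circ f)\,d\gamma-(1-\alpha)\zeta(y_0)+\int(V-\zeta)\,d\nu .
\end{align*}
The last expression is at least $\xi I-\zeta(y_0)-\frac\xi4(2I+\zeta(y_0))-\rho$. \hf

\begin{Lemma}\label{zeta}
There is a function $\zeta$ satisfying \eqref{lyap} with $\xi=(1-\alpha)/|\ln\eps|$, and such that
\[
\zeta\ge\zeta(y_0)=\eps/2,\qquad[\zeta]_\beta\le C,\qquad\zeta\ge c\,e_\eps^\flat .
\]
\end{Lemma}

{\bf Proof.} Let $M:=1+2M_0/(1-\alpha L^\beta)$ and $\Delta(y):=\inf_{x\in Y}\{e_\eps(x)+M|y-x|^\beta\}$. Then $\Delta(y_0)=\eps\le\Delta\le C$, $[\Delta]_\beta\le M$ and $\Delta\ge e_\eps^\flat$. Given $(y,u)\in G$ and $x\in Y$, choose $v\in A(x)$ according to \eqref{track}. By \eqref{excess} and \eqref{slack},
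\begin{align*}
\alpha\Delta(f(y,u))&\le\alpha e_\eps(f(x,v))+\alpha ML^\beta|y-x|^\beta\\
&\le e_\eps(x)+s(y,u)+(2M_0+\alpha ML^\beta)|y-x|^\beta .
\end{align*}
Since $2M_0+\alpha ML^\beta\le M$, we obtain $\alpha\Delta\circ f\le\Delta+s$.

A concave transformation makes this inequality strict. Let $\tau:=1/|\ln\eps|$ and $\Phi(t):=\eps^\tau t^{1-\tau}$. The function $\Phi$ is increasing, and it is $1$-Lipschitz on $[\eps,\infty)$. Therefore,
\[
\alpha\Phi(\Delta\circ f)=\alpha^\tau\Phi(\alpha\Delta\circ f)\le\alpha^\tau\Phi(\Delta+s)\le\alpha^\tau(\Phi(\Delta)+s).
\]
As $\alpha^\tau\le1-\tau(1-\alpha)$, the function $\zeta:=\frac12\Phi(\Delta)$ satisfies \eqref{lyap}. Since $\eps^\tau=e^{-1}$ and $\Delta\le C$, we also have $\zeta\ge c\Delta$. The remaining properties follow from those of $\Delta$. \hf

\begin{Proposition}\label{P3}
Let \eqref{Ncond} hold with a sufficiently large $C$. Then $\kappa_N\le\eps$, and every $\gamma\in\cP(G)$ satisfies
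\begin{equation}\label{stab}
\frac1{|\ln\eps|}\int(e_\eps^\flat+s)\,d\gamma+\|\nu_\gamma\|^*_\beta\le C\Big(\int g\,d\gamma+NR_N(\nu_\gamma)-g^*+2\eps\Big).
\end{equation}
The constants depend on $g$ only through an upper bound for $[g]_\beta$.
\end{Proposition}

{\bf Proof.} Take $\zeta$ and $\xi$ from Lemma \ref{zeta}. Let $\theta:=\xi/(4C_0)$, where $C_0\ge1$ is chosen below. By Lemma \ref{count}, $\cN_\beta(\theta\zeta)\le C|\ln\eps|^{m/\beta}n(\eps)$. So, under \eqref{Ncond}, Proposition \ref{P2} applies to $\theta\zeta$ with $\delta=\theta\eps/2$. For $\nu=\nu_\gamma$ it gives
\begin{equation}\label{nu}
\|\nu\|_\beta^*\le C_2\Big(\theta\int\zeta\,d|\nu|+\sqrt NR_N(\nu)\Big),
\end{equation}
where $C_2$ does not depend on $C_0$. Choose $C_0$, independently of $\eps$, so that $C_0\ge C_2[V-\zeta]_\beta$. Then \eqref{small} holds with $\rho=C_0\sqrt NR_N(\nu)$, and Lemma \ref{cert} yields
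\begin{equation}\label{Ibound}
0\le\frac\xi2I\le\int g\,d\gamma-g^*+\eps+C_0\sqrt NR_N(\nu).
\end{equation}
For $R_N(\nu)=0$, this shows that $\kappa_N\le\eps$. By \eqref{nu} and the first assertion of Lemma \ref{cert}, the left-hand side of \eqref{stab} is at most $C(\frac\xi2I+\eps+\sqrt NR_N(\nu))$. Now \eqref{stab} follows from \eqref{Ibound}, since we may assume that $\sqrt N\ge C_0+1$. \hf

{\bf Proof of Theorem \ref{T3}.} The seminorms $[g_\phi]_\beta$ are uniformly bounded, so (i) follows from Proposition \ref{P3}.

To prove (ii), put $K:=2/(1-\alpha)$ and fix $\phi$. By Proposition \ref{P1}(ii), there is $\psi\in D$ for which the minimum in \eqref{dual}, with the cost $g_\phi$, is at least $(1-\alpha)((V+\phi)(y_0)-K\eps)$. Adding a constant to $\psi$ does not change this minimum. Choose the constant so that $\chi:=V+\phi-\psi$ satisfies $\chi(y_0)=K\eps$. Then $\alpha\chi\circ f\le\chi+s$ on $G$. Iterating this inequality along an optimal process from an arbitrary state gives $\chi\ge0$. Iterating it along an admissible process $\pi$ from $y_0$ gives $\alpha^t\chi(y(t))\le K\eps+J(\pi)-V(y_0)$. Thus,
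\begin{equation}\label{sandwich}
0\le V+\phi-\psi\le Ke_\eps .
\end{equation}

The cubes counted in $n(\eps)$ belong to at most $C|\ln\eps|$ levels. Take a level containing the most of them, and let $\ell$ be its side length. We can select points $x_1,\dots,x_q$, with $q\ge n(\eps)/(C|\ln\eps|)$, such that $e_\eps(x_i)\le\ell^\beta$ and $|x_i-x_{i'}|^\beta\ge4K\ell^\beta$ for $i\ne i'$. For any choice of signs, the values $\phi(x_i)=\pm2K\ell^\beta$ extend to a function with $[\phi]_\beta\le1$. By \eqref{sandwich}, $\psi-V$ has the same signs as $\phi$ at these points. So the restriction of $D+{\rm span}\{1,V\}$ to $\{x_1,\dots,x_q\}$ meets every open orthant of $\R^q$. No nonzero vector is orthogonal to such a subspace, and hence $\dim D+2\ge q$. \hf

{\bf Example.} Let $Y=A(y)=[-1,1]$, which is the unit interval after an affine change of variables. Let $f(y,u)=u$, $g(y,u)=yu$, $y_0=0$ and $\beta=1$. Then
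\[
V(y)=-|y|-\frac\alpha{1-\alpha},\qquad s(y,u)=yu+|y|+\alpha(1-|u|).
\]
For $y\ne0$ we have $\eps+1-|y|\le e_\eps(y)\le\eps/\alpha+1$. Hence $n(\eps)\le C|\ln\eps|$, and $\kappa_N\le\exp(-cN^{1/7})$ for large $N$.

Now let $D$ consist of the polynomials of degree at most $N$, and suppose that $\kappa(D)\le\eps$. The polynomial $\psi$ in \eqref{sandwich}, with $\phi=0$, is bounded by $C$. By Bernstein's inequality and \eqref{sandwich}, for $0<\rho\le1/2$,
\[
-CN^2\rho^2\le\psi(\rho)+\psi(-\rho)-2\psi(0)\le-2\rho+2K\eps .
\]
Taking $\rho=1/(CN^2)$, we find that $\kappa(D)\ge cN^{-2}$. Thus, the monomials used in \cite{GPS} cannot replace \eqref{DN} in Theorem \ref{T3}. \hf

\section{Rate of Convergence for Almost Every Cost}\label{S4}

If $f(y,u)=u$, $Y=A(y)=[0,1]^m$ and $g=0$, then $n(\eps)\ge c\eps^{-m/\beta}$. So, by Theorem \ref{T3}(ii), no test functions give a superpolynomial rate uniformly over bounded sets of costs. We now show that this situation is exceptional.

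We use the notion of prevalence \cite{HSY}. A subset of a Banach space is prevalent if it contains a Borel set $\mathcal G$ for which there is a random element $h$, with a tight law, such that $g_0+h\in\mathcal G$ almost surely for {\em every} $g_0$. Prevalent sets are dense, and countable intersections of prevalent sets are prevalent. In finite dimensions they are the sets of full Lebesgue measure. A property holds for {\em almost every} $g$ if it holds on a prevalent set.

\begin{Theorem}\label{T4}
Let $f$, $A(\cdot)$, $\alpha$ and $\beta$ satisfy Assumption I, and let $y_0\in Y$.

{\rm(i)} For almost every $g\in C^\beta(G)$ there is $c>0$ such that
\begin{equation}\label{rate}
\kappa_N\le\exp\big(-cN^{\beta/(4m+9\beta)}\big)\qquad\text{for all large }N.
\end{equation}

{\rm(ii)} Let $Y$ have a nonempty interior. For each $N$, let $F_N$ be a given union of at most $N^N$ subspaces of $C(Y)$, each of dimension at most $N$. Then, for almost every $g\in C^\beta(G)$,
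\[
\inf_{\psi\in F_N}\max_{y\in Y}|V(y)-\psi(y)|\ge N^{-\beta/m}(\ln N)^{-5}\qquad\text{for all large }N.
\]
\end{Theorem}

Unions are allowed in (ii) in order to cover spaces chosen adaptively from a large family. The proof of the theorem is based on the following proposition. Its argument is in the spirit of the isolation lemma \cite{MVV}. Random costs have also been exploited for finite graphs \cite{LS}, in ergodic optimization \cite{BZ}, and in the optimization of a Brownian path \cite{GVM}.

\begin{Proposition}\label{P4}
For almost every $g\in C^\beta(G)$ there is $C$ such that, for all $\eps\in(0,1/8]$,
\[
n(\eps)\le C|\ln\eps|^{3m/\beta+4},\qquad\tilde n(\eps)\le C|\ln\eps|^{3(m+k)/\beta+4}.
\]
\end{Proposition}

{\bf Proof.} The two bounds have the same proof. For the first, let $z=y$ and $d=m$. For the second, let $z=(y,u)$ and $d=m+k$, and write $e_\eps$ for $\tilde e_\eps$.

{\em Step 1: the perturbation.} For a dyadic cube $Q\subset[0,1]^d$ of level $j$, put
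\[
b_Q(z):=a_j\max\{0,\,1-2^j{\rm dist}(z,Q)\},\qquad a_j:=(j+1)^{-3}2^{-j\beta}.
\]
At any point, at most $C$ of the functions $b_Q$ of one level are nonzero. Let $E_Q$ be independent exponential random variables of mean $1$, and let
\[
h:=-\sum_QE_Qb_Q .
\]
The $C^\beta(G)$ norm of the sum over level $j$ is at most $C(j+1)^{-3}\max E_Q$, the maximum being taken over that level. The expectation of this bound is at most $C(j+1)^{-2}$. So the series converges almost surely in a separable closed subspace of $C^\beta(G)$, and the law of $h$ is tight.

{\em Step 2: few cubes are critical.} Let $v(g)$ be the optimal value \eqref{oc} for the cost $g$. It is continuous in $g$. Call $Q$ {\em critical} for $g$ if $v(g-b_Q)\le v(g)-\eps$. Let $K(g,\eps)$ be the number of critical cubes; it is a Borel function of $g$. Put
\[
\mathcal E_Q:=\{g\ |\ v(g+b_Q)\ge v(g)+\eps\}.
\]
Then $Q$ is critical for $g$ if and only if $g-b_Q\in\mathcal E_Q$.

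Any cost $g$ belongs to at most $C|\ln\eps|^2$ of the sets $\mathcal E_Q$. Indeed, fix a process $\bar z(\cdot)$ that is optimal for $g$, and let $T$ be the least integer with $\alpha^T<(1-\alpha)\eps$. If $g\in\mathcal E_Q$, then $\sum_t\alpha^tb_Q(\bar z(t))\ge\eps$. Therefore $a_j\ge(1-\alpha)\eps$, and $b_Q(\bar z(t))>0$ for some $t<T$. This leaves at most $C|\ln\eps|$ levels, with at most $CT$ cubes in each.

Now let $g=g_0+h$, with $g_0$ arbitrary. Subtracting $b_Q$ from $g$ amounts to replacing $E_Q$ by $E_Q+1$. The density of $E_Q+1$ is at most three times that of $E_Q$. Consequently,
\[
\mathbb E\,K(g,\eps)=\sum_Q\mathbb P(g-b_Q\in\mathcal E_Q)\le3\sum_Q\mathbb P(g\in\mathcal E_Q)\le C|\ln\eps|^2 .
\]
By Markov's inequality and the Borel--Cantelli lemma, $g_0+h$ belongs almost surely to the Borel set
\[
\mathcal G:=\{g\ |\ K(g,2^{-i})\le i^4\text{ for all large }i\}.
\]
Thus, $\mathcal G$ is prevalent.

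{\em Step 3: cubes of small excess are critical.} Suppose that a cube $Q$ of level $j$ contains a point $z$ with $e_\eps(z)<a_j$. Then some admissible process $\pi$ visits $Q$ at a time $t$ with $\eps+J(\pi)-v(g)\le\alpha^ta_j$. Hence $v(g-b_Q)\le J(\pi)-\alpha^ta_j\le v(g)-\eps$, and $Q$ is critical.

If $B\ge1$, a cube counted in $\cN_\beta(Be_\eps)$ has $2^{-j\beta}\ge\eps$, and so $j+1\le C_3|\ln\eps|$. For $B:=2(C_3|\ln\eps|)^3$, each such cube is therefore critical. By Lemma \ref{count},
\[
\cN_\beta(e_\eps)\le CB^{d/\beta}(1+K(g,\eps)).
\]
For $g\in\mathcal G$, this gives the required bound along $\eps=2^{-i}$. The general case follows because $\cN_\beta(e_\eps)$ is finite and monotone in $\eps$. \hf

{\bf Proof of Theorem \ref{T4}.} For the costs of Proposition \ref{P4}, condition \eqref{Ncond} holds as soon as $N\ge C|\ln\eps|^{4m/\beta+9}$. Solving for $\eps$ and applying Theorem \ref{T3}(i), we obtain \eqref{rate}.

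To prove (ii), note that the costs with the stated property form a Borel set, since $V$ depends continuously on $g$. Let $g=g_0+h$, where $h=h(y)$ is the perturbation above with $d=m$. Let $\mathcal T$ be the Bellman operator of $g_0$. Then $h=V-\mathcal TV$, and the map $\psi\mapsto\psi-\mathcal T\psi$ is $2$-Lipschitz in the uniform norm.

Put $\eta:=N^{-\beta/m}(\ln N)^{-5}$. Consider the event that $\|V\|_\infty\le N$ and ${\rm dist}(V,F_N)<\eta$. On this event, $V$ is within $2\eta$ of one of at most $N^N(CN/\eta)^N\le\exp(CN\ln N)$ nonrandom functions. So $h$ is within $4\eta$ of one of equally many nonrandom functions.

Let $j$ be the least integer with $2^{jm}\ge N(\ln N)^{3/2}$. Then $a_j\ge cN^{-\beta/m}(\ln N)^{-9/2}$. For large $N$, the set $Y$ contains at least $c2^{jm}$ cubes of level $j$ whose functions $b_Q$ have disjoint supports. Condition on the variables $E_Q$ of all the other cubes. The values of $h$ at the centres of the selected cubes are then independent. Each of them falls into a given interval of length $8\eta$ with probability at most $8\eta/a_j$, which is less than $1/2$ for large $N$. Hence our event has probability at most
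\[
\exp\big(CN\ln N-cN(\ln N)^{3/2}\big).
\]
These numbers are summable, and (ii) follows from the Borel--Cantelli lemma. \hf

\section{Smooth Problems}\label{S5}

A prevalent subset of $C^\beta(G)$ need not contain any smooth cost. For smooth problems, genericity can be replaced by a growth condition, and the exponent of the rate is then independent of the dimension. For a sequence $a(\cdot)$, write $\|a\|^2:=\sum_t\alpha^t|a(t)|^2$.

\medskip
ASSUMPTION II: {\em The set $A(y)=U$ does not depend on $y$. The functions $f$ and $g$ are defined on $\R^m\times U$, and $g$ is bounded. These functions and their partial derivatives $f_y$ and $g_y$ are Lipschitz on $\R^m\times U$. The operator norm of $f_y$ is at most $L$, where $\alpha L^2<1$. There are an optimal process $(\bar y(\cdot),\bar u(\cdot))$ and $c_0>0$ such that
\begin{equation}\label{QG}
J(\pi)-V(y_0)\ge c_0\|u-\bar u\|^2\qquad\text{for every admissible }\pi=(y(\cdot),u(\cdot)).
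\end{equation}}

This implies Assumption I with $\beta=1$. If $f(y,u)=u$, then $L=0$ and the discount factor is not restricted. We do not require $V$ to be differentiable, or $\bar y(t)$ to converge.

\begin{Theorem}\label{T5}
Under Assumption II, there is $c>0$ such that, for all large $N$,
\[
\kappa_N\le\exp(-cN^{1/7}).
\]
The same bound holds for $\|\nu_\gamma\|_1^*$, where $\gamma$ is any optimal solution of \eqref{primal} with $D=D_N$.
\end{Theorem}

The proof is based on the following counterpart of Lemma \ref{zeta}.

\begin{Lemma}\label{zeta2}
Under Assumption II, there is a function $\zeta=r^2$ on $\R^m$, with $r>0$, that has the following properties.

{\rm(a)} Inequality \eqref{lyap} holds with $\xi$ independent of $\eps$, and $\zeta\ge\zeta(y_0)=\eps/2$.

{\rm(b)} For $\theta\in(0,1]$, $\cN_2(\theta^2\zeta|_Y)\le C\theta^{-m}|\ln\eps|^2$.

{\rm(c)} On any ball with centre $y$ and radius $\rho$, each of $V$ and $\zeta$ differs from an affine function by at most $C\rho(\rho+r(y))$.
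\end{Lemma}

{\bf Proof.} Let $J(y,u)$ be the cost of a control sequence $u$ from the state $y\in\R^m$, and let $y(\cdot)$ be the corresponding trajectory. For two such pairs,
\[
|y(t)-y'(t)|\le L^t|y-y'|+C\sum_{i<t}L^{t-1-i}|u(i)-u'(i)| .
\]
Since $\sqrt\alpha L<1$, Young's convolution inequality gives
\begin{equation}\label{state}
\|y(\cdot)-y'(\cdot)\|\le C(|y-y'|+\|u-u'\|).
\end{equation}
We have $\nabla_yJ(y,u)=p(0)$, where $p(t)=g_y+\alpha f_y^Tp(t+1)$ along the process and $|p(t)|\le C$. Subtracting these recursions for two processes, we get
\[
|p(0)-p'(0)|\le C\sum_t(\alpha L)^t\big(|y(t)-y'(t)|+|u(t)-u'(t)|\big).
\]
By the Cauchy--Schwarz inequality and \eqref{state},
\begin{equation}\label{grad}
|\nabla_yJ(y,u)-\nabla_yJ(y',u')|\le C(|y-y'|+\|u-u'\|).
\end{equation}

Fix $t$; the constants below do not depend on it. Put $\bar u^t:=\bar u(t+\cdot)$, $\bar p:=\nabla_yJ(\bar y(t),\bar u^t)$ and $d:=|y-\bar y(t)|$. Applying \eqref{QG} to controls that agree with $\bar u$ before time $t$, we get $J(\bar y(t),u)-J(\bar y(t),\bar u^t)\ge c_0\|u-\bar u^t\|^2$. Together with \eqref{grad}, this yields
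\begin{equation}\label{growth}
J(y,u)-V(y)\ge J(y,u)-J(y,\bar u^t)\ge\frac{c_0}2\|u-\bar u^t\|^2-Cd^2 .
\end{equation}
Let $B_\rho$ be the closed ball of radius $\rho$ about $\bar y(t)$. By \eqref{growth}, on $B_\rho$ the function $V$ is the minimum of $J(\cdot,u)$ over $\|u-\bar u^t\|\le C\rho$. For any such $u$, \eqref{grad} shows that $J(y,u)-\bar p\cdot y$ is $C\rho$-Lipschitz in $y\in B_\rho$. Hence
\begin{equation}\label{Vlip}
V(y)-\bar p\cdot y\quad\text{is $C\rho$-Lipschitz on }B_\rho\text{ for every }\rho>0.
\end{equation}

For a small fixed $c_1\in(0,1]$, define
\[
\zeta_t(y):=\sup_u\Big\{c_1\|y(\cdot)-\bar y(t+\cdot)\|^2-\tfrac12\big(J(y,u)-V(y)\big)\Big\}.
\]
By \eqref{state} and \eqref{growth}, the expression in braces is at most $Cd^2-\frac{c_0}8\|u-\bar u^t\|^2$. For an optimal $u$, it is at least $c_1d^2$. Thus $c_1d^2\le\zeta_t(y)\le Cd^2$, and on $B_\rho$ the supremum can be restricted to $\|u-\bar u^t\|\le C\rho$. By \eqref{state}, \eqref{grad} and \eqref{Vlip}, $\zeta_t$ is $C\rho$-Lipschitz on $B_\rho$. Given two distinct points $y,y'$, let $\rho$ be the larger of their distances to $\bar y(t)$. Then
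\[
\big|\sqrt{\zeta_t(y)}-\sqrt{\zeta_t(y')}\big|\le\frac{C\rho|y-y'|}{\sqrt{c_1}\,\rho}\le C|y-y'| .
\]
Splitting off the first step in the definition of $\zeta_t$, we obtain, for every $v\in U$,
\[
\alpha\zeta_{t+1}(f(y,v))\le\zeta_t(y)-c_1d^2+\tfrac12s(y,v)\le(1-c)\zeta_t(y)+\tfrac12s(y,v).
\]

Now put $\eps_t:=\frac12\eps\alpha^{-t/2}$ and $\zeta:=\inf_t(\zeta_t+\eps_t)$. Since $\alpha\eps_{t+1}=\sqrt\alpha\,\eps_t$, property (a) holds with $\xi=\min\{c,1/2,1-\sqrt\alpha\}$.

Let $e(x):=\inf\{\eps_t\,|\,\bar y(t)=x\}$. Only $C|\ln\eps|$ points and $C|\ln\eps|$ levels contribute to $\cN_2(e)$, and $\zeta\ge c_1e^\flat$. So (b) follows from Lemma \ref{count}.

The function $r=\inf_t\sqrt{\zeta_t+\eps_t}$ is $C$-Lipschitz, which gives (c) for $\zeta$. For $V$, choose $t$ with $|y-\bar y(t)|\le Cr(y)$ and apply \eqref{Vlip} with the radius $\rho+Cr(y)$. \hf

{\bf Proof of Theorem \ref{T5}.} Let $\gamma$ be an optimal solution of \eqref{primal} with $D=D_N$, and let $\nu:=\nu_\gamma$, so that $R_N(\nu)=0$. Let $\psi$ be either $V-\zeta$ or $\sqrt\eps\,\psi_0$, where $\psi_0$ is $1$-Lipschitz on $\R^m$ and $\psi_0(y_0)=0$. These functions are bounded on bounded sets, uniformly in $\eps$. By Lemma \ref{zeta2}(c), the bound $r\ge\sqrt{\eps/2}$ and (W1),
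\[
|c_\lambda(\psi)|\le C2^{-|\lambda|}\big(2^{-|\lambda|}+r(y)\big)\qquad\forall y\in Y\cap{\rm supp}\,w_\lambda .
\]
Fix $\theta\in(0,1]$. By Lemma \ref{zeta2}(b), Proposition \ref{P2} applies to $\theta^2\zeta$ with $\sigma=2$, provided that $N\ge C(\theta)|\ln\eps|^7$.

Consider first the indices $\lambda$ such that $\theta r(y)\le2^{-|\lambda|}$ for some $y\in Y\cap{\rm supp}\,w_\lambda$. For them, $|c_\lambda(\psi)|\le C\theta^{-1}2^{-2|\lambda|}$. By \eqref{key}, their contribution to $|\int\psi\,d\nu|$ is at most $C\theta\int\zeta\,d|\nu|$. At any $y\in Y$, the sum of $|c_\lambda(\psi)w_\lambda(y)|$ over the other indices is at most $C\sum_{2^{-j}<\theta r(y)}2^{-j}r(y)\le C\theta\zeta(y)$. Thus,
\[
\Big|\int\psi\,d\nu\Big|\le C\theta\int\zeta\,d|\nu|,
\]
with $C$ independent of $\theta$.

Choose $\theta$ so that $C\theta\le\xi/4$. Lemma \ref{cert} then gives $\frac\xi2I\le\eps-\kappa_N$. Hence $\kappa_N\le\eps$ and $\int\zeta\,d|\nu|\le C\eps$. Taking $\psi=\sqrt\eps\,\psi_0$, we get $\|\nu\|_1^*\le C\sqrt\eps$. It remains to choose $\eps=\exp(-cN^{1/7})$ with $c$ small, and then to decrease $c$. \hf

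\section{Construction of Near Optimal Controls and a Numerical Algorithm}\label{S6}

The heuristic in \cite[Section 6]{GPS} applies the control of the nearest atom of the LP solution. We add to the distance a price for each atom, using Lipschitz interpolation of Bellman values (cf. \cite{PP}).

Let $\gamma\in\cP(G)$ be concentrated on finitely many atoms $(y_j,u_j)$. Define the prices $q_j$ by the equations
\[
q_j=g(y_j,u_j)+\alpha\bar V(f(y_j,u_j)),\qquad\bar V(y):=\min_j\{q_j+M_0|y-y_j|^\beta\}.
\]
The right-hand side is an $\alpha$-contraction in $(q_j)$, so there is a unique solution. At a state $y$, choose $j$ attaining the minimum in $\bar V(y)$. Then apply a control $u\in A(y)$ that is related to $(y_j,u_j)$ as in \eqref{track}. Denote by $J_\gamma$ the cost of the resulting process from $y_0$.

\begin{Theorem}\label{T6}
For every finitely supported $\gamma\in\cP(G)$,
\begin{equation}\label{control}
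(1-\alpha)J_\gamma\le\int g\,d\gamma+M_0\|\nu_\gamma\|_\beta^* .
\end{equation}
Let $\gamma^N$ be any finitely supported optimal solution of \eqref{primal} with $D=D_N$. For almost every $g\in C^\beta(G)$, we have $J_{\gamma^N}-V(y_0)\le\exp(-cN^{\beta/(4m+9\beta)})$ for all large $N$. Under Assumption II, with $\beta=1$, we have $J_{\gamma^N}-V(y_0)\le\exp(-cN^{1/7})$ for all large $N$.
\end{Theorem}

{\bf Proof.} We have $[\bar V]_\beta\le M_0$. By \eqref{hold}, the chosen control satisfies
\[
g(y,u)+\alpha\bar V(f(y,u))\le q_j+M_0|y-y_j|^\beta=\bar V(y).
\]
Summing along the process gives $J_\gamma\le\bar V(y_0)$. Since $\bar V(y_j)\le q_j$, the inequality $\bar V-\alpha\bar V\circ f\le g$ holds on the support of $\gamma$. Integrating it, we get $\int\bar V\,d\nu_\gamma+(1-\alpha)\bar V(y_0)\le\int g\,d\gamma$. This proves \eqref{control}.

For $\gamma=\gamma^N$ we have $\int g\,d\gamma\le g^*$. Under \eqref{Ncond}, inequality \eqref{stab} gives $\|\nu_\gamma\|_\beta^*\le C\eps$. The two rates now follow from Proposition \ref{P4} and Theorem \ref{T5}. \hf

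Problem \eqref{primal} has few constraints, but it still has a continuum of variables. As in \cite{GRT}, we solve finite LP problems on a growing grid. We assume that one can decide whether a dyadic cube $Q\subset[0,1]^{m+k}$ meets $G$ and, if it does, choose a point $z_Q\in Q\cap G$. If $G$ is the whole unit cube, one can take the centre of $Q$.

\medskip
{\bf Algorithm.} Given $\eps$, put $N:=\lceil|\ln\eps|^{4m/\beta+10}\rceil$ and $\mathcal Q:=\{[0,1]^{m+k}\}$.

1. Over the probability measures $\gamma=\sum_{Q\in\mathcal Q}\gamma_Q\delta_{z_Q}$, solve the problem
\begin{equation}\label{finite}
\underline g:=\min_\gamma\Big\{\sum_{Q\in\mathcal Q}\gamma_Q\big(g(z_Q)-N^2\ell(Q)^\beta\big)+NR_N(\nu_\gamma)\Big\}.
\end{equation}
With one auxiliary variable for $R_N$, this is a finite LP problem with $4N+1$ constraints besides nonnegativity. Take a basic optimal solution $\gamma$. It has at most $4N+1$ positive weights.

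2. If $\Lambda:=\sum_Q\gamma_Q\ell(Q)^\beta\le\eps$, stop and return $\underline g$ and $\gamma$.

3. Otherwise, replace each $Q$ with $\gamma_Q>0$ by those of its dyadic children that meet $G$, and return to Step 1.

\begin{Theorem}\label{T7}
There is an exponent $p$, depending only on $m$, $k$ and $\beta$, such that the following holds for almost every $g\in C^\beta(G)$ and all sufficiently small $\eps$. The algorithm stops after at most $|\ln\eps|^p$ iterations. Each problem \eqref{finite} has at most $|\ln\eps|^p$ variables and constraints, and $f$ and $g$ are evaluated at no more than $|\ln\eps|^p$ points. The output satisfies
\[
\underline g\le(1-\alpha)V(y_0)\le(1-\alpha)J_\gamma\le\underline g+\sqrt\eps .
\]
\end{Theorem}

{\bf Proof.} Let $g$ be as in Proposition \ref{P4}. Then \eqref{Ncond} holds for small $\eps$.

We first show that $\underline g\le g^*$ at every iteration. The cubes of $\mathcal Q$ cover $G$. Take the occupational measure of an optimal process, and move each of its atoms to the point $z_Q$ of a cube containing it. Let $\gamma'$ be the resulting measure, and put $\Lambda':=\sum\gamma'_Q\ell(Q)^\beta$. The functions $\lo^{-\beta}\cos(\omega\cdot y)$ and $\lo^{-\beta}\sin(\omega\cdot y)$ have $\beta$-H\"older seminorms at most $2$. By Proposition \ref{P1}(i), $R_N(\nu_{\gamma'})\le C\Lambda'$ and $\int g\,d\gamma'\le g^*+C\Lambda'$. Since $C+CN\le N^2$ for small $\eps$, it follows that $\underline g\le g^*$.

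The solution $\gamma$ of \eqref{finite} therefore satisfies $\int g\,d\gamma+NR_N(\nu_\gamma)-g^*\le N^2\Lambda$. By \eqref{stab},
\begin{equation}\label{iter}
\frac1{|\ln\eps|}\int(e_\eps^\flat+s)\,d\gamma+\|\nu_\gamma\|^*_\beta\le C(N^2\Lambda+2\eps).
\end{equation}

Suppose that $\Lambda>\eps$. Given $(y,u)\in G$ and $x\in Y$, choose $v\in A(x)$ according to \eqref{track}. By \eqref{excess} and \eqref{slack},
\[
\tilde e_\eps(x,v)+|(x,v)-(y,u)|^\beta\le e_\eps(x)+s(y,u)+C|x-y|^\beta .
\]
Hence $\tilde e_\eps^\flat\le C(e_\eps^\flat+s)$. For small $\eps$, \eqref{iter} now gives
\[
\sum_Q\gamma_Q\,\tilde e_\eps^\flat(z_Q)\le N^3\sum_Q\gamma_Q\,\ell(Q)^\beta .
\]
So at least one of the cubes divided in Step 3 is counted in $\cN_\beta(N^{-3}\tilde e^\flat_\eps)$. No cube is divided twice. By Lemma \ref{count}, the number of iterations is thus at most $CN^{3(m+k)/\beta}(1+\tilde n(\eps))$. By Proposition \ref{P4}, this is bounded by a fixed power of $|\ln\eps|$. Each iteration adds at most $2^{m+k}(4N+1)$ cubes, and $f$ and $g$ are needed only at the points $z_Q$. This proves the bounds on the work.

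At the last iteration $\Lambda\le\eps$. Then $\int g\,d\gamma\le\underline g+N^2\eps$ and, by \eqref{iter}, $\|\nu_\gamma\|_\beta^*\le CN^2\eps$. By \eqref{control}, $(1-\alpha)J_\gamma\le\underline g+CN^2\eps$, and $CN^2\eps\le\sqrt\eps$ for small $\eps$. \hf

{\bf Remark.} Compared with \cite{GPS}, we assume more about the data, namely Assumption I in place of continuity and upper semicontinuity. In return, Theorems \ref{T3}, \ref{T4} and \ref{T7} require neither uniqueness of the optimal measure nor any regularity of the approximating feedbacks. The results are asymptotic in the accuracy for a fixed problem. The constants may grow at least exponentially with the dimension, and the exponents in Theorems \ref{T4} and \ref{T7} depend on it. We do not claim that these exponents are sharp. In particular, we do not know whether the exponent in \eqref{rate} can be made independent of $m$, as it is in Theorem \ref{T5}.

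\end{document}
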